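# Minimax risk for densities generated by iterated transformations

Claude

*Autonomous unpublished manuscript*

**Summary.** We consider densities on the $d$-dimensional torus that are made uniform by $t$ successive diffeomorphisms. This is the form taken by the iterated transformation kernel density estimator and by normalizing flows. Each map has Hölder smoothness $\beta+1$, with $\beta\ge1$, and $k$ consecutive maps distort distances by at most a constant times $\Lambda^k$, with $\Lambda>1$. We find the minimax $L^1$ and Hellinger risks up to constants that depend neither on the sample size $n$ nor on $t$, apart from a power of $\log t$ when $d=2\beta$. For $d=1$ and $t\le n$ the risk is $(t/n)^{\beta/(2\beta+1)}$, and a varying bandwidth kernel estimator attains it. For $d\ge2$, uniform consistency is possible exactly when $n\gg\Lambda^{td/(\beta+1)}$. The exponential factor affects only a term of lower order in $n$, however, and the constant in front of $n^{-\beta/(2\beta+d)}$ is an explicit power of $t$. For a fixed kernel with a non-random bandwidth matrix depending on the point of estimation, that constant is exponential in $t$.

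*Mathematics Subject Classifications (2020):* 62G07, 62C20, 62G20

## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations with density $f$. The transformation kernel density estimator (TKDE) of Ruppert and Cline (1994) maps real valued data by an estimate of their distribution function, applies a kernel estimator to the images, and maps the result back. This step can be repeated. If $\hat G_k$ is the integrated kernel estimate from step $k$, the outcome of $t$ steps is

$$\hat f_t=(\hat G_t\circ\cdots\circ\hat G_1)'.\tag{1.1}$$

Hössjer (1996) placed (1.1) in a general class of varying bandwidth estimators and derived recursions for their bias and effective kernels; see also Hössjer and Ruppert (1995). The multivariate descendants of (1.1) are called normalizing flows (Tabak and Vanden-Eijnden 2010; Rezende and Mohamed 2015).

These expansions keep $f$ and $t$ fixed. They therefore do not measure the main attraction of the method, which is that a few mild transformations can flatten a very irregular density. The ideal TKDE, which uses the true distribution function, has an $L^1$ error whose law does not depend on $f$ at all. This raises two questions. How much of this invariance can a real estimator retain, as the number of transformations needed to flatten $f$ grows? And can a sequence of transformations achieve more than one varying bandwidth?

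We study these questions for the class $\mathscr F_t$ of densities

$$f=|\det D(G_t\circ\cdots\circ G_1)|\tag{1.2}$$

on the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. The $G_k$ are unknown diffeomorphisms, called *layers*. They have smoothness $\beta+1\ge2$, and $k$ consecutive layers distort distances by at most $\Gamma\Lambda^k$. The exact conditions are in Sect. 4. The main results, Theorems 4.1 and 4.2, are summarized in Table 1.

**Table 1.** Order of the sample size that is necessary and sufficient for a small $L^1$ or Hellinger risk $\varepsilon$ over $\mathscr F_t$

| Dimension | Sample size |
|---|---|
| $d=1$ | $t\,\varepsilon^{-2-1/\beta}$ |
| $2\le d<2\beta$ | $t^{1+d/(2\beta)}\varepsilon^{-2-d/\beta}+\Lambda^{td/(\beta+1)}\varepsilon^{-2-d/(\beta+1)}$ |
| $d>2\beta$ | $t^{d/\beta}\varepsilon^{-2-d/\beta}+\Lambda^{td/(\beta+1)}\varepsilon^{-2-d/(\beta+1)}$ |
| $d=2\beta$ | as in the previous row, up to a factor $\log^2(et)$ in the first term |

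On the circle, $t$ transformations cost a factor $t$ in sample size, although they can create spikes of exponentially small width. One varying bandwidth is enough to achieve this. In higher dimensions the cost is exponential at fixed accuracy, but polynomial in the limit of high accuracy. A kernel estimator with a non-random varying bandwidth matrix then pays an exponential price even in that limit (Theorem 6.1).

Rates for composite functions have been studied by Juditsky et al. (2009), Baraud and Birgé (2014), Schmidt-Hieber (2020) and Bos and Schmidt-Hieber (2023). Wang and Marzouk (2022) treat densities given by one transport map, and Marzouk et al. (2023) densities given by the flow of a differential equation. These papers concentrate on the exponent of $n$. The effect of depth, or of time, is absorbed into constants that involve products of Lipschitz constants or Grönwall factors. Sonoda et al. (2025) relate upper bounds on generalization error to the growth of the semigroup generated by the layers. Kong and Chaudhuri (2020), Koehler et al. (2020) and Cheng et al. (2026) study the depth needed for approximation. We know of no earlier upper and lower risk bounds for (1.2) that match in $t$.

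Our results concern what is statistically possible in the model (1.2). The optimal estimators use model selection. They differ from the recursion (1.1), and we do not claim that they can be computed quickly.

Sections 2 and 3 describe the estimators. Conditions and main results are stated in Sect. 4 and illustrated in Sect. 5. Bandwidth matrices are treated in Sect. 6, and the proofs are in the appendices.

The positive numbers $C$ and $c$ may vary between occurrences. They depend only on $d$ and the fixed quantities of Sect. 4, never on $n$ or $t$. We write $a\asymp b$ if $cb\le a\le Cb$. If $s>0$ is written as an integer $j$ plus a number in $(0,1]$, then $\mathcal C^s$ is the space of functions whose $j$th derivatives are Hölder continuous with exponent $s-j$. In particular, $\mathcal C^1$ consists of the Lipschitz functions. We put

$$H(f,g)=\|\sqrt f-\sqrt g\|_2,\qquad R_n(\mathscr F)=\inf_{\hat f}\sup_{f\in\mathscr F}E\|\hat f-f\|_1,$$

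and recall that $\|f-g\|_1\le2H(f,g)$ for densities.

## 2 Ideal bandwidth in one dimension

In any dimension, put $\Phi_0=\mathrm{id}$, $\Phi_k=G_k\circ\Phi_{k-1}$, $J_k=\log|\det DG_k|$ and $f_k=|\det D\Phi_k|$. Then $f_0=1,f_1,\dots,f_t=f$ are densities, and

$$\log f_k=\sum_{j=1}^kJ_j\circ\Phi_{j-1}.\tag{2.1}$$

Let $d=1$. The $j$th term of (2.1) varies on the length scale $1/f_{j-1}(x)$. Lemma B.1 shows that the whole sum is smooth on the scale $1/w(x)$, uniformly in $t$, where

$$w=f_0+\cdots+f_{t-1}.\tag{2.2}$$

Consider therefore the estimator

$$\hat f_h(x)=\frac1{n_1h(x)}\sum_{i=1}^{n_1}K\Big(\frac{x-X_i}{h(x)}\Big),\qquad n_1=\lfloor n/2\rfloor,\tag{2.3}$$

with $x-X_i$ taken in $[-1/2,1/2)$. The ideal bandwidth is $h=\delta/w$. In the terminology of Hössjer (1996), this is a nearest neighbour type estimator whose pilot is the *sum* of the intermediate densities. Its relative bias is $O(\delta^\beta)$. Since $\int w=t$, its variance contributes $O(t/(n\delta))$ to the squared Hellinger risk.

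As $w$ is unknown, we select the bandwidth from a countable family. For a finite partition $\Pi$ of $[0,1)$ into dyadic intervals, let $h_\Pi(x)$ be the length of the interval containing $x$. Let $S_\Pi$ be the linear span of the square root of the positive part of $\hat f_{h_\Pi}$, and give it the weight $|\Pi|\log8$. Our estimator $\hat f$ is obtained by applying the selection rule (A1) of Appendix A to these spaces and the remaining $n-n_1$ observations. Except in a degenerate case, it is the normalized positive part of one of the estimators (2.3). It requires no knowledge of $t$.

## 3 Pilot and correction in several dimensions

For $d\ge2$ the terms of (2.1) can oscillate rapidly in different directions at the same point, and we proceed differently.

A layer enters (2.1) in two ways. Through the later maps $\Phi_j$, an error in $G_k$ is amplified by up to $\Gamma\Lambda^{t-k}$. Through $J_k$, it is not amplified. The first effect involves only the values of $G_k$, which have smoothness $\beta+1$, whereas $J_k$ has smoothness $\beta$. We therefore treat $G_k$ and $J_k$ as unrelated parameters.

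A *pilot* consists of maps $\bar G_k$ from fine nets and functions $\bar J_k$ from a coarse net. It defines

$$\bar\Phi_k=\bar G_k\circ\cdots\circ\bar G_1,\qquad g=\exp\Big(\sum_{k=1}^t\bar J_k\circ\bar\Phi_{k-1}\Big).\tag{3.1}$$

For a suitable pilot,

$$\sqrt f\approx\sqrt g\,(1+v/2),\qquad v=\sum_{k=1}^t(J_k-\bar J_k)\circ\bar\Phi_{k-1}.\tag{3.2}$$

This is a multiplicative correction of the pilot, in the spirit of Jones et al. (1995). Approximating the terms of $v$ one at a time would lose a power of $t$. Lemma C.1 instead provides a single linear space for the whole sum.

Our estimator $\hat f$ applies (A1) to the resulting spaces, over all pilots and all $t$. The details follow Lemma C.2. The device of combining nets for inner functions with linear spaces for outer ones is taken from Baraud and Birgé (2014).

## 4 Regularity conditions and main results

Fix $\beta\ge1$, $\Lambda>1$, $\Gamma\ge5$ and $B>0$. Write $\beta=\ell+\alpha$, with $\ell$ an integer and $0<\alpha\le1$. The class $\mathscr F_t$ consists of the densities (1.2) for which the diffeomorphisms $G_1,\dots,G_t$ of $\mathbb T^d$ satisfy the following two conditions.

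(i) For $0\le j<k\le t$, the map $G_k\circ\cdots\circ G_{j+1}$ and its inverse are Lipschitz with constant $\Gamma\Lambda^{k-j}$.

(ii) The partial derivatives of order $\ell+1$ of each $G_k$ are Hölder continuous with exponent $\alpha$ and constant $B$.

For the estimator (2.3) we also assume:

(iii) $K$ is bounded and supported on $[-1,1]$, with $\int K=1$ and $\int u^jK(u)\,du=0$ for $1\le j\le\ell$.

A *small layer* is a map $x\mapsto x+\Theta(x)$ with $\Theta$ periodic and $\|\Theta\|_{\mathcal C^{\beta+1}}\le\tau_0$. Here $\tau_0>0$ is any fixed number so small that such maps are diffeomorphisms, satisfy (ii), and are $\Lambda$-Lipschitz together with their inverses. Let $\mathscr F_t^0\subset\mathscr F_t$ be the class generated by $t$ small layers. Both classes increase with $t$, since identity maps may be appended.

**Theorem 4.1** *Let $d=1$, assume* (i)–(iii), *and let $\hat f$ be the estimator of Sect. 2. Put $\rho=\min\{1,(t/n)^{\beta/(2\beta+1)}\}$. Then, for all $n\ge2$ and $t\ge1$,*

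$$c\rho\le R_n(\mathscr F_t^0)\le R_n(\mathscr F_t)\le2\sup_{f\in\mathscr F_t}\big(EH^2(\hat f,f)\big)^{1/2}\le C\rho.$$

For $d\ge2$, put $q=\max\{1+d/(2\beta),\,d/\beta\}$ and

$$\rho(\Lambda)=\min\Big\{1,\ \Big(\frac{t^q}n\Big)^{\frac\beta{2\beta+d}}+\Big(\frac{\Lambda^{td/(\beta+1)}}n\Big)^{\frac{\beta+1}{2\beta+2+d}}\Big\}.\tag{4.1}$$

**Theorem 4.2** *Let $d\ge2$, assume* (i)–(ii), *and let $\hat f$ be the estimator of Sect. 3. The following statements hold for all $n\ge1$ and $t\ge1$.*

(a) *If $d\ne2\beta$, then*

$$c\rho(\Lambda)\le R_n(\mathscr F_t)\le2\sup_{f\in\mathscr F_t}\big(EH^2(\hat f,f)\big)^{1/2}\le C\rho(\Lambda).$$

*If $d=2\beta$, the same holds with $t^q$ replaced by $t^2\log^2(et)$ in the rightmost term.*

(b) *There is a $\lambda>1$, independent of $n$ and $t$, such that $R_n(\mathscr F_t^0)\ge c\rho(\lambda)$.*

*Remark 4.1.* Let $t=t(n)$. The minimax risk over $\mathscr F_t$ tends to zero if and only if $n/t\to\infty$ when $d=1$, and if and only if $n\Lambda^{-td/(\beta+1)}\to\infty$ when $d\ge2$.

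*Remark 4.2.* Up to powers of $t$, the second term of (4.1) dominates until $n$ reaches $\Lambda^{t(2\beta+d)}$. Marron and Wand (1992) observed that asymptotic expansions for higher order kernels may need very large samples to become accurate. Here a delay of this kind is a property of the estimation problem itself.

*Remark 4.3.* When $2\le d<2\beta$, the square of the first term is $t\,n^{-2\beta/(2\beta+d)}$. Each layer then costs as much as a separate nonparametric problem. When $d>2\beta$, the least favourable layers reinforce one another instead.

*Remark 4.4.* The sharp base $\Lambda$ in (a) is obtained from linear automorphisms of the torus. Part (b) shows that neither the exponential growth nor the exponent $q$ depends on their use.

## 5 Examples

*Example 5.1. Second order smoothness.* For $\beta=2$, the required sample size is of order $t\varepsilon^{-5/2}$ on the circle. For $d=2$ it is of order $t^{3/2}\varepsilon^{-3}+\Lambda^{2t/3}\varepsilon^{-8/3}$.

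*Example 5.2. Hölder balls.* For $d\ge2$, the class $\mathscr F_t$ contains a density $1+c\cos(2\pi\xi\cdot x)$ with $|\xi|\asymp\Lambda^t$ (Lemma C.6). A $\mathcal C^\beta$ ball containing $\mathscr F_t$ therefore has radius at least $c\Lambda^{\beta t}$. For that radius the classical risk bound is $(\Lambda^{td}/n)^{\beta/(2\beta+d)}$. Theorem 4.2 replaces $\Lambda^{td}$ in the leading term by a power of $t$.

*Example 5.3. Continuous flows.* Let $f$ be the Jacobian of the flow, over the time interval $[0,t]$, of a time-dependent vector field that stays in a fixed ball of $\mathcal C^{\beta+1}$ centred at zero. The unit time maps satisfy (i) and (ii) for some $\Lambda$ and $B$. Conversely, a small layer is the unit time map of the field $\Theta\circ(\mathrm{id}+s\Theta)^{-1}$, $0\le s\le1$. For small $\tau_0$, this model thus lies between $\mathscr F_t^0$ and $\mathscr F_t$. Its minimax risk contains no Grönwall factor when $d=1$. When $d\ge2$ such a factor is unavoidable, but it is absent from the leading term.

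## 6 Varying bandwidths in several dimensions

Let $d\ge2$, and let $K$ be a bounded, compactly supported function on $\mathbb R^d$ with $\int K=1$. For a non-random measurable function $W$ with values in the invertible matrices, the analogue of (2.3) is

$$\hat f_W(x)=\frac1{n|\det W(x)|}\sum_{i=1}^n\sum_{z\in\mathbb Z^d}K\big(W(x)^{-1}(x-X_i+z)\big).\tag{6.1}$$

On the circle, it is enough to know the layers and their first derivatives approximately. This determines $w$ up to a bounded factor, and Lemma B.2 then gives the minimax rate. In higher dimensions such knowledge is not enough.

**Theorem 6.1** *Let $d\ge2$ and $t\ge7$. There are sets $\mathscr E_n\subset\mathscr F_t$ of densities with values in $[1/2,3/2]$ that have the following properties. Their layers converge, uniformly and together with their first derivatives, to one fixed sequence of $t$ layers as $n\to\infty$. For all sufficiently large $n$,*

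$$\inf_W\sup_{f\in\mathscr E_n}E\int(\hat f_W-f)^2\ge c\Big(\frac{\Lambda^{2t/3}}n\Big)^{\frac{2\beta}{2\beta+d}},$$

*where $c$ may depend on $K$, but not on $n$ or $t$.*

On $\mathscr E_n$, the estimator of Theorem 4.2 truncated at $3/2$ has integrated squared error at most $6H^2(\hat f,f)$. The worst case asymptotic efficiency of (6.1) is therefore exponentially small in $t$.

## 7 Outlook

We have not determined the power of $\log t$ at $d=2\beta$, or the best base $\lambda$ for small layers. It would also be of interest to know whether a stepwise procedure such as (1.1), with locally chosen bandwidths, can attain the rates of Sect. 4.

## Appendix A

### Standard tools

**(A1) Model selection** (Birgé 2006; for this formulation see Baraud and Birgé 2014). Consider a countable family of finite-dimensional subspaces $S\subset L^2(\mathbb T^d)$, with weights $\Delta(S)\ge1$ such that $\sum e^{-\Delta(S)}\le1$. There is an estimator $\hat s$, with values in their union, such that for every density $f$

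$$E\|\hat s-\sqrt f\|_2^2\le C\inf_S\Big\{\operatorname{dist}^2(\sqrt f,S)+\frac{\dim S+\Delta(S)}n\Big\}.$$

We put $\hat f=\hat s^2/\|\hat s\|_2^2$, or $\hat f=1$ if $\hat s=0$. Then $H(\hat f,f)\le2\|\hat s-\sqrt f\|_2$.

**(A2) Entropy** (Kolmogorov and Tikhomirov 1961). For $0<\eta\le1$, a bounded subset of $\mathcal C^s(\mathbb T^d)$ contains an $\eta$-net for the uniform norm with at most $\exp(C\eta^{-d/s})$ elements.

**(A3) Assouad's lemma** (see Tsybakov 2009, Sect. 2.7). Let $Q_1,\dots,Q_N$ be disjoint sets and let $f_\sigma\in\mathscr F$ for $\sigma\in\{0,1\}^N$. Suppose that $f_\sigma=f^{\sigma_j}$ on $Q_j$, for two fixed functions $f^0,f^1$, and that $f_\sigma$ does not depend on $\sigma$ elsewhere. If $\int_{Q_j}(\sqrt{f^1}-\sqrt{f^0})^2\le1/n$ for every $j$, then

$$R_n(\mathscr F)\ge\frac1{16}\sum_j\int_{Q_j}|f^1-f^0|.$$

In the lower bounds, $\phi$ is a fixed smooth function with $0\le\phi\le1$. It is supported in the open unit cube of the relevant dimension, and equals one when all coordinates lie in $[1/3,2/3]$. Given disjoint cubes $Q_j$ with side $a\le1$ and lower corners $z_j$, we put $\phi_j(x)=\phi((x-z_j)/a)$. If $|\sigma_j|\le1$ and $u$ is a unit vector, then

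$$x\mapsto x+\nu a^{\beta+1}\sum_j\sigma_j\phi_j(x)\,u\tag{A.1}$$

is a small layer for all sufficiently small $\nu>0$, uniformly in $a$. The same is true with a derivative of $\phi$ in place of $\phi$. In each proof, $\nu$ is a small constant that is chosen last.

The coordinate $y=\tan\pi x$ identifies the circle with $\mathbb R\cup\{\infty\}$, and the uniform law with the standard Cauchy law. The maps $y\mapsto y-\tau$ and $y\mapsto e^{\pm\tau}y$ are time $\tau$ maps of smooth vector fields on the circle. We fix $\tau\in(0,1]$ so small that they are small layers, also when applied to one coordinate of $\mathbb T^d$.

## Appendix B

### Proof of Theorem 4.1

In every dimension, (i), (ii) and periodicity imply $\|J_k\|_{\mathcal C^\beta}\le C$. In particular, the $J_k$ are Lipschitz with a common constant $C_1\ge1$. Put $c_1=1/(2C_1)$.

The first lemma is a version of the distortion estimates of one-dimensional dynamics (Herman 1979; de Melo and van Strien 1993).

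**Lemma B.1** *The function $1/w$ is Lipschitz with constant $C_1$. For each $x$ there is a polynomial $p_x$ of degree at most $\ell$, with $p_x(x)=f(x)$, such that*

$$f(y)\le ef(x),\qquad|f(y)-p_x(y)|\le Cf(x)\big(w(x)|y-x|\big)^\beta$$

*whenever $|y-x|\le c_1/w(x)$.*

*Proof.* By (2.1), $|f_k'|\le C_1wf_k$ almost everywhere, for $0\le k\le t$. Summing over $k<t$ gives $|w'|\le C_1w^2$, which is the first claim.

Put $y_s=x+s/w(x)$ for $|s|\le c_1$. By the first claim, $w(y_s)\le2w(x)$. Hence the functions

$$g_k(s)=\log f_k(y_s)-\log f_k(x)$$

are Lipschitz with constant $2C_1$ and bounded by one. In particular, they are uniformly bounded in $\mathcal C^\alpha[-c_1,c_1]$.

Let $\pi_j=f_j(x)/w(x)$ and $\gamma_j(s)=\Phi_j(y_s)$ for $j<t$. Then $\sum_j\pi_j=1$ and $\gamma_j'=\pm\pi_je^{g_j}$. If $\ell\ge1$, differentiation of (2.1) gives

$$g_k'=\sum_{j<k}\pm\pi_j\,(J_{j+1}'\circ\gamma_j)\,e^{g_j}.$$

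Suppose that all $g_j$ are uniformly bounded in $\mathcal C^r$, for some $r\le\beta-1$. Then so are the $\gamma_j'$, and hence the products $(J_{j+1}'\circ\gamma_j)e^{g_j}$. Since the $\pi_j$ sum to one, the $g_k$ are bounded in $\mathcal C^{r+1}$ by a constant that does not depend on $t$.

After $\ell$ such steps we obtain $\|e^{g_t}\|_{\mathcal C^\beta}\le C$. Taylor's formula for $e^{g_t(s)}=f(y_s)/f(x)$ completes the proof. □

**Lemma B.2** *If $0<\delta\le c_1$ and $h\le\delta/w$, then*

$$E\int\frac{(\hat f_h-f)^2}f\le C\Big(\delta^{2\beta}+\frac1n\int\frac1h\Big).$$

*Proof.* We have $h\le1/2$, since $w\ge1$. By Lemma B.1 and (iii), the bias at $x$ is at most $Cf(x)\delta^\beta$ in absolute value, and the variance is at most $Cf(x)/(nh(x))$. □

To prove the upper bound, we may assume $t\le n$. Put $\delta=c_1(t/n)^{1/(2\beta+1)}$, and let $\Pi$ consist of the maximal dyadic intervals $I$ with $|I|\sup_Iw\le\delta$. Each $I\in\Pi$ has a parent, which contains a point where $1/w<2|I|/\delta$. By Lemma B.1, throughout $I$ we have

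$$1/w\le2|I|/\delta+2C_1|I|\le3|I|/\delta.$$

Thus $\int_Iw\ge\delta/3$. Since $\int w=t$, it follows that $\int1/h_\Pi=|\Pi|\le3t/\delta$.

There are at most $4^N$ dyadic partitions with $N$ intervals, so the weights of Sect. 2 are admissible. Apply (A1) conditionally on $X_1,\dots,X_{n_1}$. Using $(\sqrt{a_+}-\sqrt b)^2\le(a-b)^2/b$ and Lemma B.2, we get

$$EH^2(\hat f,f)\le C\big(\delta^{2\beta}+t/(n\delta)\big)\le C\rho^2.$$

The next lemma completes the proof of the theorem.

**Lemma B.3** $R_n(\mathscr F_t^0)\ge c\rho$.

*Proof.* We work in the coordinate $y=\tan\pi x$, which changes neither $L^1$ nor Hellinger distances. The idea is to move $m\asymp t$ intervals, one at a time, through a window in which they are perturbed.

Let $m$ be the largest integer with $2m-1+r\le t$, where $r=\lceil\tau^{-1}\log m\rceil$. Then $m\ge\max\{1,ct\}$. Divide $[0,m\tau)$ into intervals $Q_j$ of length $a=\tau/\lceil(n/m)^{1/(2\beta+1)}\rceil$. Put

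$$b=\nu a^{\beta+1},\qquad\Theta=b\sum_j\sigma_j\phi_j,\qquad P=\mathrm{id}+\Theta.$$

The maps $T(y)=y-\tau$ and $P_k(y)=y+\Theta(y+k\tau)1_{[0,\tau]}(y)$ are small layers, and

$$P_{m-1}\circ T\circ P_{m-2}\circ\cdots\circ T\circ P_0=T^{m-1}\circ P.$$

Follow these by $r$ copies of $y\mapsto e^{-\tau}y$. The resulting member of $\mathscr F_t^0$ is $f_\sigma=(g\circ P)P'$, where $g$ is the Cauchy density with centre $(m-1)\tau$ and scale $e^{r\tau}\asymp m$.

On $[0,m\tau]$ we have $g\asymp1/m$ and $|g'|\le Cg$. Hence $|f^1/f^0-1|\le Cb/a$, and

$$\int_{Q_j}(\sqrt{f^1}-\sqrt{f^0})^2\le C\nu^2a^{2\beta+1}/m\le1/n.$$

Let $y$ be the midpoint of $Q_j$. The integral of $f^1-f^0$ over the left half of $Q_j$ equals $\int_y^{y+b}g\ge cb/m$. There are $m\tau/a$ intervals, so (A3) gives $R_n(\mathscr F_t^0)\ge cb/a\ge c\rho$. □

## Appendix C

### Proof of Theorem 4.2

We begin with the upper bound. Put $Q(t)=t^q$ if $d\ne2\beta$, and $Q(t)=t^2\log^2(et)$ if $d=2\beta$.

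**Lemma C.1** *Let $\mu$ be a probability measure, let $\Psi_1,\dots,\Psi_t$ be measurable maps into $\mathbb T^d$, and let $0<\varepsilon\le1$. There is a subspace $S\subset L^2(\mu)$, of dimension at most $CQ(t)\varepsilon^{-d/\beta}$, such that*

$$\operatorname{dist}\Big(\sum_ku_k\circ\Psi_k,\,S\Big)\le C\varepsilon\max_k\|u_k\|_{\mathcal C^\beta}$$

*for all $u_1,\dots,u_t\in\mathcal C^\beta$.*

*Proof.* Assume that the maximum is one. The piecewise Taylor polynomial of $u_k$ of degree $\ell$, on the dyadic cubes of side $2^{-j}$, has uniform error at most $C2^{-j\beta}$. Taking differences of successive levels gives

$$u_k=\sum_{j\ge0}\sum_ic_{kji}\psi_{ji},\qquad|c_{kji}|\le C2^{-j\beta}.$$

Here the $\psi_{ji}$ are the rescaled monomials of degree at most $\ell$ on the cubes of level $j$. There are at most $C2^{jd}$ of them, and $\sum_i\psi_{ji}^2\le C$ everywhere.

Choose $j_0\le j_1$ with $2^{j_0\beta}\asymp\sqrt t/\varepsilon$ and $2^{j_1\beta}\asymp t/\varepsilon$. The levels above $j_1$ contribute at most $C\varepsilon$ to the sum, uniformly. We include in $S$ all $\psi_{ji}\circ\Psi_k$ with $j\le j_0$. Their number is at most $Ct^{1+d/(2\beta)}\varepsilon^{-d/\beta}$.

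For $j_0<j\le j_1$, put $b_j^2=2^{j(d/2-\beta)}$, and let $\Sigma$ be the sum of these numbers. The contribution of these levels is $Tz$, where

$$Tz=\sum_{k,j,i}z_{kji}\,b_j\,\psi_{ji}\circ\Psi_k,\qquad z_{kji}=c_{kji}/b_j.$$

We have $|z|^2\le Ct\Sigma$. The squared Hilbert–Schmidt norm of $T$, as an operator into $L^2(\mu)$, is also at most $Ct\Sigma$. Its $(N+1)$th singular value is therefore at most $(Ct\Sigma/(N+1))^{1/2}$.

Add the first $N=\lfloor(t\Sigma/\varepsilon)^2\rfloor$ left singular vectors of $T$ to $S$. Then $\operatorname{dist}(Tz,S)\le C\varepsilon$. Finally,

$$\Sigma\le C\begin{cases}(\sqrt t/\varepsilon)^{d/(2\beta)-1},&d<2\beta,\\ \log(et),&d=2\beta,\\ (t/\varepsilon)^{d/(2\beta)-1},&d>2\beta,\end{cases}$$

so $N\le CQ(t)\varepsilon^{-d/\beta}$ in each case. □

**Lemma C.2** *Let $0<\varepsilon\le1$ and $D=Q(t)\varepsilon^{-d/\beta}+(\Lambda^t/\varepsilon)^{d/(\beta+1)}$. There is a family of at most $e^{CD}$ subspaces of $L^2(\mathbb T^d)$, each of dimension at most $CD$, such that for every $f\in\mathscr F_t$ one of them lies within $C\varepsilon$ of $\sqrt f$.*

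*Proof.* A layer has the form $x\mapsto Ax+\Theta(x)$. Here $A$ ranges over a finite set of integer matrices, and $\Theta$ over a bounded subset of $\mathcal C^{\beta+1}$. By (A2), we can choose $\bar G_k$ from a fixed net so that its uniform distance to $G_k$ is at most $\eta_k=\varepsilon k^{-2}\Lambda^{k-t}$. The logarithm of the number of choices for $(\bar G_1,\dots,\bar G_t)$ is at most

$$C\sum_k\eta_k^{-d/(\beta+1)}\le C(\Lambda^t/\varepsilon)^{d/(\beta+1)}.$$

Replace $G_1,G_2,\dots$ by $\bar G_1,\bar G_2,\dots$ in this order. At each replacement the later maps are still the true ones, so (i) gives

$$\sup_x\operatorname{dist}(\Phi_j(x),\bar\Phi_j(x))\le\sum_{k\le j}\Gamma\Lambda^{j-k}\eta_k\le2\Gamma\varepsilon\Lambda^{j-t}.$$

Since the $J_k$ are uniformly Lipschitz, (2.1) yields

$$\Big\|\log f-\sum_kJ_k\circ\bar\Phi_{k-1}\Big\|_\infty\le C\varepsilon.\tag{C.1}$$

Next choose $\bar J_k$ from a fixed net so that $\|\bar J_k\|_{\mathcal C^\beta}\le C$ and $\|J_k-\bar J_k\|_\infty\le\sqrt\varepsilon/t$. The logarithm of the number of choices is at most

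$$Ct^{1+d/\beta}\varepsilon^{-d/(2\beta)}\le C\big(t^{2+2d/\beta}+\varepsilon^{-d/\beta}\big)\le CD,$$

because $\Lambda>1$.

Define $g$ and $v$ by (3.1) and (3.2). Then $\|v\|_\infty\le\sqrt\varepsilon$, and (C.1) says that $\log(f/g)=v+O(\varepsilon)$. Hence $\int g\le C$ and

$$|\sqrt f-\sqrt g\,(1+v/2)|\le C\varepsilon\sqrt g.$$

Let $S$ be the space from Lemma C.1 for $\Psi_k=\bar\Phi_{k-1}$ and $d\mu=g\,dx/\int g$. It depends only on the pilot. The spaces $\sqrt g\,(\mathbb R+S)$, one for each pilot, have the required properties. □

For each $t$, let $\varepsilon_t$ be the sum of the two powers in (4.1), with $Q(t)$ in place of $t^q$. Whenever $\varepsilon_t\le1$, take the family of Lemma C.2 with $\varepsilon=\varepsilon_t$. Give each of its members the weight $t+1$ plus the logarithm of the size of the family. Add the space of constants, with weight one. The estimator $\hat f$ results from applying (A1) to all these spaces.

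If $\varepsilon_t\le1$, then $t\le CD$ and $D/n\le2\varepsilon_t^2$, so $EH^2(\hat f,f)\le C\varepsilon_t^2$ on $\mathscr F_t$. Otherwise we use $H^2\le2$. This proves the upper bound.

The lower bounds come from four constructions. The first two give the two candidates for $q$.

**Lemma C.3** $R_n(\mathscr F_t^0)\ge c\min\{1,(t^{d/\beta}/n)^{\beta/(2\beta+d)}\}$.

*Proof.* Divide $\mathbb T^d$ into cubes of side $a$, where

$$1/a=\big\lceil\max\{(nt^2)^{1/(2\beta+d)},\,t^{1/\beta}\}\big\rceil.$$

Put $\varepsilon=\nu ta^\beta\le\nu$ and $\Phi_k=\mathrm{id}+k\nu a^{\beta+1}\sum_j\sigma_j\phi_je_1$, where $e_1,\dots,e_d$ is the standard basis.

The map $\Phi_k\circ\Phi_{k-1}^{-1}$ has the form (A.1), with $\phi$ replaced by $\phi\circ(\mathrm{id}+s\phi e_1)^{-1}$ for some $s\in[0,\nu]$. The derivatives of the latter function are bounded uniformly in $s$. So this map is a small layer, and $f_\sigma=\det D\Phi_t\in\mathscr F_t^0$.

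On $Q_j$ we have $f^0=1$ and $f^1=1+\varepsilon(\partial_1\phi)((x-z_j)/a)$. Since $n\varepsilon^2a^d\le\nu^2$, (A3) gives the lower bound $c\varepsilon$. □

**Lemma C.4** *If $t^{3/2}\le n^{\beta/(2\beta+d)}$, then $R_n(\mathscr F_t^0)\ge c\sqrt t\,n^{-\beta/(2\beta+d)}$.*

*Proof.* We insert shears between independent perturbations, which makes the perturbations nearly orthogonal.

Fix a small layer $V(x)=x+s(x_1)e_2$, with $s$ smooth and $s(x_1)=\tau_1x_1$ on $[0,1/2]$ for some $\tau_1>0$. It preserves volume. Put

$$m=\lceil t/2\rceil,\qquad1/a=2\lceil n^{1/(2\beta+d)}\rceil,\qquad\eta=\nu a^\beta.$$

Then $n\eta^2a^d\le\nu^2$ and $m^{3/2}\eta\le\nu$.

Divide the strip $0\le x_1<1/2$ into cubes of side $a$, and put $\psi_j=a^2\partial_2^2\phi_j$. For independent random signs $\sigma_{kj}=\pm1$, $0\le k<m$, define the small layers

$$P_k=\mathrm{id}+\eta a^2\sum_j\sigma_{kj}\,\partial_2\phi_j\,e_2.$$

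The Jacobian of $P_k$ is $1+\eta\sum_j\sigma_{kj}\psi_j$. Let $f_\sigma\in\mathscr F_t^0$ be the Jacobian of $P_{m-1}\circ V\circ\cdots\circ V\circ P_0$.

All these maps change only the second coordinate. Starting from $x$, the map $P_k$ is therefore applied at a point within $Cm\eta a$ of $V^kx$. Its Jacobian has Lipschitz constant at most $C\eta/a$. Multiplying the Jacobians, we obtain, uniformly in $x$ and $\sigma$,

$$f_\sigma=1+\eta Z+O(m^2\eta^2),\qquad Z=\sum_{k,j}\sigma_{kj}\,\psi_j\circ V^k.\tag{C.2}$$

The function $\sum_{k,j}\psi_j^2\circ V^k$ is at most $Cm$ and has integral at least $cm$. By Khintchine's inequality,

$$E\|Z\|_1\ge c\sqrt m,\qquad E\|Z\|_2^2\le Cm.\tag{C.3}$$

We next show that for every $\chi\in L^2$,

$$\sum_{k,j}\langle\chi,\psi_j\circ V^k\rangle^2\le Ca^d\|\chi\|_2^2.\tag{C.4}$$

For smooth $F$ and $\tilde F$ supported in the strip, put $[F,\tilde F]=\int(F\circ V^k)\tilde F$. The integral of $\partial_1((F\circ V^k)\tilde F)$ vanishes, so

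$$k\tau_1[\partial_2F,\tilde F]=-[\partial_1F,\tilde F]-[F,\partial_1\tilde F].$$

Using this twice gives

$$(k\tau_1)^2[\partial_2^2F,\tilde F]=[\partial_1^2F,\tilde F]+2[\partial_1F,\partial_1\tilde F]+[F,\partial_1^2\tilde F].$$

Take $F=a^2\sum_jb_j\phi_j$ and $\tilde F=\sum_j\tilde b_j\psi_j$, for coefficient vectors $b$ and $\tilde b$. By the Cauchy–Schwarz inequality, each term on the right is at most $Ca^d|b||\tilde b|$ in absolute value. Thus, for all $k\ge0$,

$$\Big|\Big\langle\sum_jb_j\,\psi_j\circ V^k,\ \sum_j\tilde b_j\psi_j\Big\rangle\Big|\le\frac{Ca^d|b||\tilde b|}{1+k^2}.$$

These bounds are summable in $k$, and $V$ preserves volume. The Gram matrix of the functions $\psi_j\circ V^k$ therefore has norm at most $Ca^d$, which is (C.4).

Now let $\tilde f$ be any estimator, and put $\chi=\operatorname{sign}(\tilde f-1)$. Then

$$2\|\tilde f-f_\sigma\|_1\ge\|f_\sigma-1\|_1-\langle\chi,f_\sigma-1\rangle.\tag{C.5}$$

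We bound the last term by an entropy argument, as in Russo and Zou (2016). Let $\mathbb P$ be the joint law of $\sigma$ and a sample from $f_\sigma$. Let $\mathbb P_0$ be the law under which the sample is uniform and independent of $\sigma$. By (C.2) and (C.3), the Kullback–Leibler divergence of $\mathbb P$ from $\mathbb P_0$ satisfies

$$I\le nE\|f_\sigma-1\|_2^2\le Cnm\eta^2.$$

Under $\mathbb P_0$, (C.4) gives $E_0\exp(r\langle\chi,Z\rangle)\le\exp(Cr^2a^d)$ for all $r>0$. The variational inequality for relative entropy yields $rE\langle\chi,Z\rangle\le I+Cr^2a^d$. Optimizing over $r$,

$$E\langle\chi,Z\rangle\le C\sqrt{Ia^d}\le C\nu\sqrt m.$$

Together with (C.2), (C.3) and (C.5), this gives $2E\|\tilde f-f_\sigma\|_1\ge\eta\sqrt m\,(c-C\nu)$. □

**Lemma C.5** *There are $\kappa>0$ and $t_0$ such that $R_n(\mathscr F_t^0)\ge1/48$ whenever $t\ge t_0$ and $n\le e^{\kappa t}$.*

*Proof.* Put $a=1/(2n)$, $b=\nu a^{\beta+1}$ and $L=e^{\tau(t-1)}$. Divide the torus into slabs $Q_j=\{ja\le x_2<(j+1)a\}$. Let the first layer be

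$$x\mapsto x+b\sum_j\sigma_j\phi(x_2/a-j)\,e_1.$$

Let each of the other $t-1$ layers multiply $\tan\pi x_1$ by $e^\tau$.

Each slab has probability $a$, so its squared Hellinger contribution in (A3) is at most $2a=1/n$. Under $f^0$, the variable $L\tan\pi x_1$ is standard Cauchy given the other coordinates. If $bL\ge2$, it follows that $|x_1|<b/2$ with conditional probability at least $3/4$.

On the middle third of a slab, $f^1$ shifts this conditional law by $b$. The two conditional laws are then at $L^1$ distance at least one, so $\int_{Q_j}|f^1-f^0|\ge a/3$. The condition $bL\ge2$ holds with $\kappa=\tau/(2\beta+2)$ and $t_0$ large. □

For the sharp exponential term, let $A$ act as $\begin{pmatrix}1&1\\1&0\end{pmatrix}$ on the first two coordinates and as the identity on the others. It is a symmetric, volume preserving automorphism of $\mathbb T^d$, with $\|A\|=\|A^{-1}\|=\omega=(1+\sqrt5)/2$. Let $u$ be the unit vector with $Au=\omega u$ and $u_1>0$.

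Put $p(k)=\lfloor k\log\Lambda/\log\omega\rfloor$. A *run of length $m$* is the sequence of layers $A^{p(k)-p(k-1)}$, $1\le k\le m$. Its product is $A^{p(m)}$. Any $k$ consecutive layers of a run, and their inverse, have Lipschitz constant at most $\omega\Lambda^k$.

Write $\rho'$ and $\rho''(\Lambda)$ for the two powers in (4.1), each truncated at one.

**Lemma C.6** *There is a $c_2>0$ such that $R_n(\mathscr F_t)\ge c\rho''(\Lambda)$ whenever $n\le c_2\Lambda^{t(2\beta+d)}$.*

*Proof.* For small $c_2$ the hypothesis forces $t\ge3$. Put $\xi=A^{p(t-2)}e_1$ and $L=\xi\cdot u=\omega^{p(t-2)}u_1\asymp\Lambda^t$. Divide the torus into cubes of side $a$, where

$$1/a=\big\lceil\max\{(nL^2)^{1/(2\beta+2+d)},\,L^{1/(\beta+1)}\}\big\rceil.$$

By decreasing $c_2$ we can make $aL$ exceed any given constant. Put $\varepsilon=\nu La^{\beta+1}$. Then $\varepsilon\le\nu$, $n\varepsilon^2a^d\le\nu^2$ and $\varepsilon\asymp\nu\rho''(\Lambda)$.

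Let the first layer $P$ be (A.1). Follow it by a run of length $t-2$, and then by a fixed small layer $x\mapsto x+(c_0/2\pi)\sin(2\pi x_1)e_1$ with $0<c_0\le1/2$. Conditions (i) and (ii) hold, and the density is

$$f_\sigma(x)=\big(1+c_0\cos(2\pi\xi\cdot P(x))\big)\det DP(x).$$

If $\sigma_j=1$, then on $Q_j$ we have $\xi\cdot P(x)=\xi\cdot x+\varepsilon\phi_j(x)$ and $\det DP=1+O(\varepsilon/(aL))$. Hence

$$f^1-f^0=-2\pi c_0\,\varepsilon\,\phi_j\sin(2\pi\xi\cdot x)+O\big(\varepsilon^2+\varepsilon/(aL)\big).$$

Integration by parts in the direction $u$ gives

$$\int\phi_j|\sin(2\pi\xi\cdot x)|\ge\int\phi_j\sin^2(2\pi\xi\cdot x)=a^d\Big(\frac12\int\phi+O\Big(\frac1{aL}\Big)\Big).$$

For small $\nu$ and $c_2$ we conclude that $\int_{Q_j}|f^1-f^0|\ge c\varepsilon a^d$. Since $f^0\ge1/2$, the squared Hellinger contribution of $Q_j$ is at most $C\varepsilon^2a^d\le1/n$. Now apply (A3). □

It remains to combine the lemmas. We first show that $R_n(\mathscr F_t^0)\ge c\rho'$. Lemma C.3 gives this if $q=d/\beta$, and also if $t$ is below any fixed bound. Otherwise it follows from Lemma C.4, unless $n<t^{3(2\beta+d)/(2\beta)}$. In that case Lemma C.5 applies, since $t$ is large.

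Next, substitution in (4.1) shows that

$$n\ge c_2\Lambda^{t(2\beta+d)}\quad\Longrightarrow\quad\rho''(\Lambda)\le Cn^{-\beta/(2\beta+d)}\le C\rho'.\tag{C.6}$$

Together with Lemma C.6, this proves (a).

For (b), take $\lambda=e^{\kappa/(2\beta+d)}$. If $t\ge t_0$ and $n\le e^{\kappa t}$, use Lemma C.5. Otherwise $n\ge c\lambda^{t(2\beta+d)}$, and the computation (C.6) applies with $\lambda$ in place of $\Lambda$. □

## Appendix D

### Proof of Theorem 6.1

Let $m=\lfloor(t-4)/3\rfloor$, and let $O$ be the rotation by a right angle in the first two coordinates. The fixed sequence of layers is

$$\mathrm{id},\quad\text{run},\quad\mathrm{id},\quad\text{inverse run},\quad O,\quad\text{run},\quad\mathrm{id},$$

with runs of length $m$, completed by identity maps. Put $\xi_1=A^{p(m)}e_1$, $\xi_2=O^T\xi_1$, and $\xi_i=e_i$ for $i\ge3$. These vectors are orthogonal. The product of their lengths is $L^2$, where $L=|\xi_1|\asymp\Lambda^{t/3}$.

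Let $M=\lceil(n/L^2)^{1/(2\beta+d)}\rceil$ and $\varepsilon=\nu M^{-\beta}$. For $1\le i\le d$ and $0\le\vartheta<2\pi$, replace one of the three displayed identities by the small layer

$$x\mapsto x+\frac\varepsilon{2\pi M}\sin(2\pi Mx_i+\vartheta)\,e_i.$$

We replace the second identity if $i=1$, the third if $i=2$, and the first if $i\ge3$. Condition (i) holds because there are three runs and $\omega^3<5$. All other layers preserve volume, so the resulting density is

$$f_{i\vartheta}(x)=1+\varepsilon\cos(2\pi M\xi_i\cdot x+\vartheta).$$

These densities form $\mathscr E_n$. Their layers converge as claimed, since $\varepsilon\to0$.

Let $\widehat K(\zeta)=\int K(y)e^{-2\pi\mathrm i\zeta\cdot y}dy$. Choose $0<r_0<r_1$ such that $|\widehat K|\ge1/2$ on $|\zeta|\le r_0$ and $|\widehat K|\le1/2$ on $|\zeta|\ge r_1$. Fix $x$ and write $W=W(x)$. There are two cases.

Suppose first that $|MW^T\xi_i|\ge r_1$ for some $i$. The squared bias at $x$ under $f_{i\vartheta}$, averaged over $\vartheta$, is

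$$\tfrac12\varepsilon^2\,|1-\widehat K(MW^T\xi_i)|^2\ge\varepsilon^2/8.$$

Otherwise, Hadamard's inequality gives $|\det W|\le r_1^d/(M^dL^2)$. The ellipsoid $\{\zeta:|W^T\zeta|\le r_0\}$ then has volume at least $cM^dL^2$. By the pigeonhole argument of Minkowski's theorem, the number of integer points in it is at least $2^{-d}$ times its volume. Since $f_{i\vartheta}\ge1/2$, the variance of $\hat f_W(x)$ is at least half of its value under the uniform density. Parseval's identity now gives, for large $n$,

$$\operatorname{Var}\hat f_W(x)\ge\frac1{2n}\sum_{\zeta\in\mathbb Z^d\setminus\{0\}}|\widehat K(W^T\zeta)|^2\ge\frac{cM^dL^2}n.$$

In both cases the mean squared error at $x$, averaged over $i$ and $\vartheta$, is at least $c(L^2/n)^{2\beta/(2\beta+d)}$. Integration over $x$ completes the proof. □
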